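\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\argmax}{\textnormal{argmax}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\bar\Phi}

\title{Two-stage boundary FDR control under correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) is the probability that the least significant rejection of a multiple testing procedure is a true null. \cite{mx} proved that the Two-stage Support Line procedure at level $q$ has bFDR at most $q/(1-q)$ for independent $p$-values, and asked for guarantees under dependence. We extend their theorem to one-sided tests that share a Gaussian factor with null correlation $\rho$, leaving the procedure unchanged. For $q\le1/4$, the bFDR is at most $q/\{(1-q)(1-\rho)^2\}$ for any number of tests and any non-null effects. One factor of $1-\rho$ can be removed at the cost of a term that vanishes as the number of nulls grows. As $q\to0$, the worst-case bFDR is asymptotic to $q/(1-\rho)$ for fixed $\rho$, and the worst case over all $\rho$ is asymptotic to $Cq\{\log(1/q)\}^{1/3}$ for an explicit constant $C\approx0.342$. Some inflation is unavoidable: for every $\rho\in(0,1)$, the bound for independent tests fails at small $q$, even in the ordinary equicorrelated Gaussian location model.
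\end{abstract}

\section{Introduction}

Discoveries are followed up one at a time, and an analyst would like even the weakest of them to be worth the effort. The False Discovery Rate (FDR, \cite{bh}) is an average over the list and says little about its last entry. The boundary FDR (bFDR, \cite{sxf,xsf}) is the probability that this last entry is a false positive. For independent $p$-values with uniform nulls, the Support Line (SL) procedure at level $q$ has bFDR equal to $\pi_0q$, where $\pi_0$ is the proportion of true nulls. To recover the power lost to the factor $\pi_0$, \cite{mx} proposed the Two-stage Support Line (TSSL) procedure, in which a first run of SL supplies an estimate of $\pi_0$ for a second run. Their main theorem bounds its bFDR by $q/(1-q)$ under independence.

Independence fails in one of the most common designs, where several treatments are compared with a single control group. \cite{mx} found that TSSL holds up well in simulations with equicorrelated Gaussian statistics, and left the theory open. The usual route, through positive regression dependence (PRDS, \cite{by}), does not work here. Over PRDS distributions, the worst-case bFDR of SL tends to one as the number of tests grows \citep{lzd}.

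In this paper, we prove finite-sample bounds for TSSL in a common factor model that contains both the independent setting and the equicorrelated one (Section \ref{sec:main}). With correlation $\rho$ and $q\le1/4$, we show that
\[
\bFDR\le\frac{q}{(1-q)(1-\rho)^2},
\]
whatever the number of tests and the non-null effects. At $\rho=0$ this is the bound of \cite{mx}. We then find the worst-case bFDR for small $q$, including the leading constant, both for fixed $\rho$ and over all $\rho$. We also show that the robustness seen in simulations is only approximate. For example, the bFDR can approach $2q$ when $\rho$ is near one. Section \ref{sec:numerical} evaluates the bounds, and Section \ref{sec:proofs} contains the proofs.

\section{Background}

\subsection{Boundary FDR and the two-stage procedure}

Consider null hypotheses $H_1,\dots,H_m$ with $p$-values $p_1,\dots,p_m$. Write $\H_0$ for the set of true nulls, $m_0=|\H_0|\ge1$, $m_1=m-m_0$ and $\pi_0=m_0/m$. Let $H_{(k)}$ be the hypothesis with the $k$th smallest $p$-value $p_{(k)}$, and put $p_{(0)}=0$. Throughout, $\argmax$ means the largest maximizer. SL and TSSL reject the $R_1$ and $R_2$ smallest $p$-values respectively, where
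\[
R_1\coloneqq\argmax_{k=0,\dots,m}\Big\{\frac{qk}{m}-p_{(k)}\Big\},\qquad
R_2\coloneqq\argmax_{k=0,\dots,m}\Big\{\frac{qk}{m-R_1}-p_{(k)}\Big\},
\]
and $R_2\coloneqq m$ if $R_1=m$. Note that $R_1=0$ gives $R_2=0$. The rejection sets are denoted by $\mathcal R_1$ and $\mathcal R_2$, and
\[
\bFDR(\mathcal R_j)\coloneqq\P(H_{(R_j)}\text{ is true},\ R_j>0).
\]
Theorem 3.1 of \cite{mx} states that $\bFDR(\mathcal R_2)\le q/(1-q)$ when the $p$-values are independent and the nulls are uniform. It parallels the FDR guarantee for the two-stage step-up procedure of \cite{bky}.

\subsection{Error control under dependence}

\cite{mix} proved that SL controls the bFDR under PRDS when $m=2$. They also showed numerically that an adaptive variant can exceed its level for two correlated Gaussian tests. For general $m$, \cite{lzd} found that the largest bFDR of SL under PRDS is
\begin{equation}\label{eq:prds}
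1-(1-q)(1-qm_1/m)^{m_0-1}.
\end{equation}
Their extremal distribution places all non-null $p$-values just below the smallest null. The bound \eqref{eq:prds} applies to equicorrelated Gaussian tests, but it tends to one as $m\to\infty$ with $\pi_0\in(0,1)$ fixed.

Other work changes the procedure. \cite{grx} correct SL for conformal $p$-values, and \cite{zzzr} use the closure principle to control a generalized boundary error under arbitrary dependence.

For the FDR of the Benjamini--Hochberg procedure, Gaussian factor models have been analyzed by conditioning on the factor \citep{fdr07,lei}. In particular, \cite{lei} showed that the worst case over one-sided, one-factor models is asymptotic to $q\sqrt{\log(1/q)/\pi}$. That inflation requires negative correlations. For the bFDR, we will see that equal positive correlations already cause inflation.

\section{The two-stage procedure under correlation}
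\label{sec:main}

Let $\phi$ and $\Phi$ be the standard normal density and cdf, and let $Z\sim N(0,1)$. We write $\bPhi=1-\Phi$, $z_t=\bPhi^{-1}(t)$ and $L=\log(1/q)$.

\paragraph{Common factor model.} Fix $\rho\in[0,1)$, put $r=\sqrt\rho$ and $\sigma=\sqrt{1-\rho}$, and suppose that
\begin{equation}\label{eq:model}
X_i=rW+\sigma\eps_i,\qquad p_i=\bPhi(X_i),\qquad i=1,\dots,m.
\end{equation}
Here $W$ and $(\eps_i)_{i\in\H_0}$ are i.i.d.\ $N(0,1)$. The vector $(\eps_i)_{i\notin\H_0}$ is independent of them and has an arbitrary joint distribution on $[-\infty,\infty]^{m_1}$.

The case $\rho=0$ includes every distribution allowed by the theorem of \cite{mx}. Taking independent $\eps_i\sim N(\mu_i/\sigma,1)$ gives the \emph{Gaussian location model} of their simulations, with means $\mu_i$, unit variances and equicorrelation $\rho$. For example, comparing groups of size $n$ with one control group of size $n_c$, with a known common variance, gives $\rho=n/(n+n_c)$.

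Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that the $p$-values follow \eqref{eq:model} and that $0<q\le1/4$. Then
\begin{equation}\label{eq:main1}
\bFDR(\mathcal R_2)\le\frac{q}{1-\rho}\,\E\Big[\frac1{\Phi(\sigma z_q+rZ)}\Big]\le\frac{q}{(1-q)(1-\rho)^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
\bFDR(\mathcal R_2)\le\frac{q}{(1-q)(1-\rho)}+\E\min\Big\{1,\frac{1}{\sqrt{m_0}\,\Phi(rZ/\sigma)}\Big\},
\end{equation}
and the last term tends to zero as $m_0\to\infty$.
\end{thm}

\begin{remark}\label{rem:level}
Suppose that $\rho\le\bar\rho<1$ and that the target is $\alpha\le1/3$. By \eqref{eq:main1}, TSSL at level $q'=\alpha(1-\bar\rho)^2/\{1+\alpha(1-\bar\rho)^2\}$ has $\bFDR\le\alpha$. For $\bar\rho=0$, this is the reduced level of \cite{mx}.
\end{remark}

\begin{remark}\label{rem:range}
The condition $q\le1/4$ serves only to ensure that no $p$-value above $1/2$ is rejected. For $1/4<q<1/2$, the proof gives the same bounds for $\P(H_{(R_2)}\text{ is true},\,R_2>0,\,p_{(R_2)}\le1/2)$.
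\end{remark}

Standard arguments for positive dependence fail because SL is not monotone: decreasing one $p$-value can reduce the number of rejections (see \cite{mix}). Our proof uses monotonicity in a single direction. Increasing $W$ shrinks every gap between $p$-values below $1/2$, and smaller gaps favor rejection at both stages. As a result, the pairs $(W,\eps_i)$ for which $H_i$ is the last rejection lie on a family of non-increasing curves. Integrating along these curves costs a Jacobian factor of at most $1/(1-\rho)$. For SL, the same argument gives a simpler bound.

\begin{proposition}\label{prop:sl}
Under \eqref{eq:model} with $0<q\le1/2$, we have $\bFDR(\mathcal R_1)\le\pi_0q/(1-\rho)$.
\end{proposition}

\paragraph{Sharpness and unknown correlation.} Let $\beta(q,\rho)$ be the supremum of $\bFDR(\mathcal R_2)$ over $m$, $\H_0$ and the non-null distribution in \eqref{eq:model}. The next result shows that the first bound in \eqref{eq:main1} is exact at $\rho=0$ and asymptotically exact as $q\to0$. It also gives a guarantee that requires no knowledge of $\rho$.

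\begin{thm}\label{thm:sharp}
Let $0<q\le1/4$ and $C\coloneqq\max_{x>0}\{\Phi(x)-1/2\}/x^{2/3}\approx0.342$.
\begin{enumerate}
\item[(a)] $\beta(q,0)=q/(1-q)$.
\item[(b)] For each $\rho\in[0,1)$, $\beta(q,\rho)/q\to1/(1-\rho)$ as $q\to0$.
\item[(c)] For all $\rho\in[0,1)$, $\beta(q,\rho)\le q(3+2^{5/3}CL^{1/3})$. As $q\to0$,
\[
\sup_{0\le\rho<1}\beta(q,\rho)=(C+o(1))\,q\,\{\log(1/q)\}^{1/3}.
\]
\end{enumerate}
\end{thm}

\paragraph{Gaussian location alternatives.} The lower bounds in Theorem \ref{thm:sharp} use non-null statistics with no noise of their own. Inflation also occurs without this freedom. Let $\beta_G(q,\rho)$ be the supremum of $\bFDR(\mathcal R_2)$ over Gaussian location models in which all non-nulls have the same positive mean.

\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item[(a)] For each $q\in(0,1/4]$, $\liminf_{\rho\to1}\beta_G(q,\rho)\ge2q$.
\item[(b)] For each $\rho\in(0,1)$, $\liminf_{q\to0}\beta_G(q,\rho)/q\ge2/(2-\rho)$. This also holds with SL in place of TSSL.
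\end{enumerate}
\end{proposition}

Thus there is no $\rho\in(0,1)$ for which TSSL keeps the bound $q/(1-q)$, or SL keeps the bound $q$, at all levels.

\paragraph{Other correlation structures.} Equal loadings on $W$ matter. If the nulls follow \eqref{eq:model} with $\rho>0$ but the non-null statistics equal $W/r$, then Lemma \ref{lem:lower} below gives a worst-case bFDR of at least $(1-o(1))\,q\,\sigma^{-1}(1-r)\sqrt{L/\pi}$. No constant multiple of $q$ is then a valid bound. A cruder argument still applies, using a likelihood ratio envelope in the spirit of \cite{lei}.

\begin{proposition}\label{prop:other}
Let $0<q\le1/4$ and $p_i=\bPhi(X_i)$, where $X\sim N(\mu,\Sigma)$, $\Sigma$ is a correlation matrix, and $\mu_i=0$ for $i\in\H_0$.
\begin{enumerate}
\item[(a)] If $\Sigma_{ij}=a_ia_j$ for $i\ne j$, with all $|a_i|<1$, then $\bFDR(\mathcal R_2)\le q(11/2+\sqrt{L/\pi})$.
\item[(b)] If $\Sigma$ has smallest eigenvalue $\lambda>0$, then $\bFDR(\mathcal R_2)\le q\big(2+\sqrt{\log(m/q)/(\pi\lambda)}\big)$.
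\end{enumerate}
\end{proposition}

\section{Numerical illustration}
\label{sec:numerical}

Table \ref{tab} evaluates the closed-form bounds at $q=0.2$ and $\pi_0=0.75$, the default values in the simulations of \cite{mx}. With their choice $m=64$, the PRDS bound \eqref{eq:prds} for SL is about $0.93$. At this level our bounds are informative for weak and moderate correlation. The uniform bound in Theorem \ref{thm:sharp}(c) is useful mainly at smaller $q$.

\begin{table}[h]
\centering
\caption{Bounds at $q=0.2$ (rounded up), and the level $q'$ of Remark \ref{rem:level} for $\alpha=0.2$ and $\bar\rho=\rho$ (rounded down).}
\label{tab}
\begin{tabular}{lccccc}
\hline
$\rho$&0&0.05&0.1&0.25&0.5\\
\hline
SL, $\pi_0=0.75$&0.150&0.158&0.167&0.200&0.300\\
TSSL, any $m_0$&0.250&0.278&0.309&0.445&1.000\\
TSSL, $m_0\to\infty$&0.250&0.264&0.278&0.334&0.500\\
Level $q'$&0.166&0.152&0.139&0.101&0.047\\
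\hline
\end{tabular}
\end{table}

\section{Discussion}

A shared Gaussian factor inflates the bFDR of TSSL by an amount that stays bounded as the number of tests grows. We close with three questions that our results do not settle.

\paragraph{The finite-sample constant.} We do not know whether the remainder in \eqref{eq:main2} can be dropped. By Theorem \ref{thm:sharp}(b), the exponent of $1-\rho$ in the leading term cannot be reduced below one.

\paragraph{Location alternatives.} In the Gaussian location model, the worst-case inflation as $q\to0$ lies between $2/(2-\rho)$ and $1/(1-\rho)$. Its exact value is open and may differ between SL and TSSL.

\paragraph{Several control groups.} Meta-analyses often contain many independent studies, each with its own control group. Proposition \ref{prop:other}(b) covers this case at a cost of order $\sqrt{\log(m/q)}$. The proof of Theorem \ref{thm:main} does not apply directly, because shifting one study can widen the gaps between its $p$-values and the others.

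\section{Proofs}
\label{sec:proofs}

Let $q\le1/2$ and $\bar t\coloneqq\min\{2q,1/2\}$. Write $\tau_1=p_{(R_1)}$ and $\tau_2=p_{(R_2)}$. For a slope $s>0$, define
\[
\tau(s)\coloneqq\argmax_{t\ge0}\big\{\#\{j:p_j\le t\}-t/s\big\},
\]
so that $\tau_1=\tau(q/m)$, and $\tau_2=\tau(q/(m-R_1))$ when $R_1<m$. With $N_i(t)\coloneqq\#\{j\ne i:p_j\le t\}$, define the leave-one-out quantities
\[
\tau_1^{(i)}\coloneqq\argmax_{t\ge0}\{N_i(t)-mt/q\},\qquad n_i\coloneqq1+\#\{j\ne i:p_j>\tau_1^{(i)}\}.
\]
For $i\in\H_0$, let $B_i\coloneqq\{R_2>0,\ p_i=\tau_2\le\bar t\}$. Almost surely no null $p$-value is tied with another $p$-value, so these events are disjoint up to null sets. Lemma \ref{lem:loo} gives $\tau_2\le2q$. Hence $\bFDR(\mathcal R_2)=\sum_{i\in\H_0}\P(B_i)$ when $q\le1/4$, and for larger $q$ this sum is the probability in Remark \ref{rem:range}.

We use two identities repeatedly. First, the map $(w,e)\mapsto(z,v)=(rw+\sigma e,\ \sigma w-re)$ is orthogonal, with $w=rz+\sigma v$ and $e=\sigma z-rv$. The density $f_0(t\mid w)$ of a null $p$-value given $W=w$ therefore satisfies
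\begin{equation}\label{eq:density}
\phi(w)f_0(t\mid w)=\frac{\phi(w)\,\phi((z_t-rw)/\sigma)}{\sigma\phi(z_t)}=\frac1\sigma\,\phi\Big(\frac{w-rz_t}{\sigma}\Big).
\end{equation}
In particular, $f_0(t\mid w)\le\exp(w^2/2)/\sigma$. Second, as in Lemma 1 of \cite{bky}, if $K\sim\text{Binomial}(m_0-1,\theta)$ then
\begin{equation}\label{eq:binom}
\E\Big[\frac{m_0}{1+K}\Big]=\frac{1-(1-\theta)^{m_0}}{\theta}\le\frac1\theta.
\end{equation}

\medskip
\noindent\textbf{Theorem \ref{thm:main}.} Under \eqref{eq:model} with $q\le1/4$, the bounds \eqref{eq:main1} and \eqref{eq:main2} hold.

\begin{proof}
Fix $i\in\H_0$, and define
\[
V_i\coloneqq\sigma W-r\eps_i,\qquad K_i(v)\coloneqq\#\{j\in\H_0\setminus\{i\}:\eps_j<\sigma z_q-rv\}.
\]
Since $W=rX_i+\sigma V_i$, every $j$ counted by $K_i(V_i)$ satisfies
\[
X_j<rW+\sigma^2z_q-r\sigma V_i=\rho X_i+(1-\rho)z_q\le\max\{X_i,z_q\},
\]
that is, $p_j>\min\{p_i,q\}$. On $B_i$, Lemma \ref{lem:loo} gives $\tau_1^{(i)}\le\min\{p_i,q\}$, and so $n_i\ge1+K_i(V_i)$. The function $K_i(\cdot)$ is determined by $\eps_{-i}\coloneqq(\eps_j)_{j\ne i}$. Apply Lemma \ref{lem:path} with $h(w,e)=1/\{1+K_i(\sigma w-re)\}$, and then Lemma \ref{lem:integrals}(a), to get
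\[
\P(B_i\mid\eps_{-i})\le\E\Big[\frac{n_i1_{B_i}}{1+K_i(V_i)}\,\Big|\,\eps_{-i}\Big]\le\frac q{\sigma^2}\int\frac{\phi(v)}{1+K_i(v)}\,dv.
\]
For fixed $v$, $K_i(v)$ is binomial with success probability $\Phi(\sigma z_q-rv)$. Taking expectations, summing over $i$ and using \eqref{eq:binom} proves the first inequality in \eqref{eq:main1}.

For the second inequality, apply Lemma \ref{lem:integrals}(b) to $e(w)=(z_q-rw)/\sigma$. Along this curve $z=z_q$, $v=(w-rz_q)/\sigma$ and $e=\sigma z_q-rv$. Changing variables from $w$ to $v$ gives
\[
\sigma(1-q)\,\E\Big[\frac1{\Phi(\sigma z_q-rZ)}\Big]\le\frac1\sigma,
\]
which is the required bound.

To prove \eqref{eq:main2}, let $U_j=\Phi(\eps_j)$ for $j\in\H_0$. Let $\Delta$ be the supremum distance between the empirical cdf of these variables and the uniform cdf. On $B_i$, Lemma \ref{lem:loo}(b) gives
\[
n_i(1-p_i)\ge(1-q)\,\#\{j\in\H_0:U_j<U_i\}\ge(1-q)\,m_0\,(U_i-\Delta)_+.
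\]
Lemma \ref{lem:path} with $h(w,e)=\Phi(rw+\sigma e)/\Phi(e)$, followed by Lemma \ref{lem:integrals}(b), gives $\E[n_i(1-p_i)1_{B_i}/U_i]\le q/\sigma^2$. Therefore
\[
\sum_{i\in\H_0}\E\big[(1-\Delta/U_i)_+1_{B_i}\big]\le\frac{q}{(1-q)\sigma^2}.
\]
On $B_i$ we have $X_i\ge0$, so $U_i\ge\Phi(-rW/\sigma)$. Since $1=(1-x)_++\min\{1,x\}$ and the $B_i$ are disjoint,
\[
\sum_{i\in\H_0}\P(B_i)\le\frac q{(1-q)\sigma^2}+\E\min\Big\{1,\frac{\Delta}{\Phi(-rW/\sigma)}\Big\}.
\]
The inequality $\P(\Delta>x)\le2\exp(-2m_0x^2)$ of \cite{massart} implies $\E\Delta^2\le1/m_0$. As $\Delta$ is independent of $W$, Jensen's inequality given $W$ yields \eqref{eq:main2}. The remainder tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sl}]
We have $\tau_1=\tau(q/m)\le q\le\bar t$. Lemma \ref{lem:path} with $\nu\equiv m$ and $h\equiv1$, followed by Lemma \ref{lem:integrals}(a), gives $m\,\P(p_i=\tau_1)\le q/\sigma^2$ for $i\in\H_0$. Summing over $i$ proves the claim.
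\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Part (a).} The upper bound is \eqref{eq:main1}. For the lower bound, set every non-null $p$-value equal to a constant $t\in(0,q)$, fix $m_0$, and let $m_1\to\infty$. With probability tending to one, $\tau_1=t$, and then $m-R_1$ is the number $N$ of nulls above $t$. In that case the last rejection of TSSL is null exactly when, for some $k$, the $k$th smallest of these nulls is at most $t+qk/N$.

Given $N\ge1$, these nulls are i.i.d.\ uniform on $(t,1)$. For $N$ i.i.d.\ uniforms on $(0,1)$ and $\alpha\le1$, the probability that $U_{(k)}\le\alpha k/N$ for some $k$ equals $\alpha$ \citep{simes}. Hence $\beta(q,0)\ge(1-t^{m_0})\,q/(1-t)$. Now let $m_0\to\infty$ and $t\uparrow q$.

\medskip\noindent\textbf{Lower bounds in (b) and (c).} Let $\rho>0$, take $c$ as in Lemma \ref{lem:lower}, and suppose that $x\coloneqq\sigma(c-rz_q)/2$ is positive. Set every non-null $\eps_j$ equal to the constant $e=(\sigma c-x)/r$, so that the non-null statistics equal $z(W)$ with $z(w)=rw+\sigma e$.

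As $w$ runs over $(rz_q,c)$, the quantity $(w-rz(w))/\sigma=\sigma(w-c)+x$ runs over $(-x,x)$. On this interval, $z(w)>z(rz_q)=z_q+\sigma x/r>z_q$. Lemma \ref{lem:lower} gives
\begin{equation}\label{eq:lower}
\beta(q,\rho)\ge\Big(1-\frac1L\Big)\,q\,\frac{2\Phi(x)-1}{\sigma^2},\qquad x=\frac{\sigma(c-z_q)}2+\frac{\sigma^3z_q}{2(1+r)}.
\end{equation}
If $q\to0$ with $\log(1/\sigma)=O(\log L)$, then $c^2$ and $z_q^2$ are both $2L+O(\log L)$, so $c-z_q\to0$. For fixed $\rho>0$ we get $x\to\infty$, which proves the lower bound in (b). The case $\rho=0$ follows from (a).

For (c), let $x_*$ attain the maximum defining $C$, and choose $\rho$ so that $\sigma^3=4x_*/z_q$. Then $x\to x_*$ and $\sigma^{-2}\sim L^{1/3}/(2x_*^{2/3})$. The bound in \eqref{eq:lower} is thus $(C+o(1))qL^{1/3}$.

\medskip\noindent\textbf{Upper bounds in (b) and (c).} The expectation in \eqref{eq:main1} is finite at $q=1/4$, and its integrand decreases to one as $q\downarrow0$. Dominated convergence completes (b).

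For (c), put
\[
b=z_{2q},\qquad a=\frac{z_q-rb}{\sigma},\qquad x=\frac{\sigma(1-r)b}{2}=\frac{\sigma^3b}{2(1+r)}.
\]
Then $0\le b\le\sqrt{2L}$ and $a\ge(1-r)b/\sigma\ge\sigma b/2$. Let $J_i=\#\{j\in\H_0\setminus\{i\}:\eps_j<a\}$. When $W\le b$, each $j$ counted by $J_i$ has $p_j>q$, so $n_i\ge1+J_i$. Apply Lemma \ref{lem:path} with $h(w,e)=1\{w\le b\}/(1+J_i)$. Together with \eqref{eq:binom} and $\P(W>b)=2q$, this gives
\[
\bFDR(\mathcal R_2)\le2q+\frac{q}{\sigma\Phi(a)}\sup_{e\in\mathcal E}\int_{-\infty}^b\phi(v(w))\,dw,\qquad v(w)=\sigma w-re(w).
\]

Fix $e\in\mathcal E$ and $y>0$, and consider the set $\{w\le b:|v(w)|\le y\}$. Its length is at most $2y/\sigma$ by Lemma \ref{lem:integrals}(a). It is also contained in $[rb-\sigma y,\,b]$, because $w=rz+\sigma v$ and $z\ge b$ along the curve. Its length is therefore at most $(2/\sigma)\min\{y,x\}+\sigma y$. Since $\phi(v)=\int_{|v|}^\infty y\phi(y)\,dy$,
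\[
\int_{-\infty}^b\phi(v(w))\,dw\le\int_0^\infty y\phi(y)\Big(\frac2\sigma\min\{y,x\}+\sigma y\Big)dy=\frac{2\Phi(x)-1}{\sigma}+\frac\sigma2.
\]
By the definition of $C$, we conclude that
\begin{equation}\label{eq:upper}
\frac{\beta(q,\rho)}q\le2+\frac{1/2+D}{\Phi(a)},\qquad D\coloneqq\frac{2\Phi(x)-1}{\sigma^2}\le\frac{2Cx^{2/3}}{\sigma^2}\le C\Big(\frac2{1+r}\Big)^{2/3}L^{1/3}.
\end{equation}
Using $\Phi(a)\ge1/2$ gives the explicit bound in (c).

It remains to identify the constant as $q\to0$. If $\sigma\ge L^{-1/12}$, then $D\le L^{1/6}$. If $\sigma\le L^{-1/4}$, then $D\le x/\sigma^2\le\sigma b/2\le L^{1/4}$. In both ranges, \eqref{eq:upper} gives $\beta/q=o(L^{1/3})$ uniformly. In the remaining range, $r\to1$ and $a\ge\sigma b/2\to\infty$ uniformly, so \eqref{eq:upper} gives $\beta/q\le(C+o(1))L^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
\textbf{Part (a).} Take $m\ge2$ and $m_0=1$. Put $a=z_{q(2-1/m)}>0$ and give the non-nulls mean $\mu=z_{q(1-1/m)}-a>0$. Let $\rho\to1$, holding $W$ and the centered noise variables fixed. The null $p$-value tends to $t_0=\bPhi(W)$, and all others tend to $t_1=\bPhi(W+\mu)<t_0$.

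If $W>a$, then $t_1<q(1-1/m)$. Also $t_0-t_1<q$, because $\bPhi(w)-\bPhi(w+\mu)$ is decreasing for $w\ge0$ and equals $q$ at $w=a$. For $\rho$ near one it follows that $R_1\ge m-1$, that $R_2=m$, and that the null comes last. By Fatou's lemma, the lower limit of the bFDR is at least $\P(W>a)=q(2-1/m)$. Since $m$ is arbitrary, this proves (a).

\medskip\noindent\textbf{Part (b).} Fix $k\in(0,1)$, $\pi_1\in(0,1/4]$ and $A,\eta>0$, and set
\[
\zeta=\Big(\frac{2L}{1-\sigma^2k^2}\Big)^{1/2},\qquad\mu=\sigma^2(1+k)\zeta.
\]
As in \cite{lei}, we randomize the design. Each hypothesis is independently made non-null, with mean $\mu$, with probability $\pi_1$. The resulting bFDR is an average over fixed designs, so it is at most $\beta_G(q,\rho)$.

Condition on $W=w=r\zeta+x$, where $|x|\le A$. The $p$-values are then i.i.d.\ with density $f=(1-\pi_1)f_0+\pi_1f_1$, where $f_0=f_0(\cdot\mid w)$ and
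\[
\log\{\sigma f_1(t)\}=\frac{z_t^2}{2}-\frac{(z_t-rw-\mu)^2}{2\sigma^2}.
\]
This is strictly concave in $z_t$, so $f_1$ is unimodal. Denote the corresponding cdfs by $F,F_0,F_1$. At $z_t=\zeta+y$ with $y$ bounded, we have $z_t-rw-\mu=y-rx-\sigma^2k\zeta$, and hence
\[
\log\{qf_1(t)\}=\zeta\{(1+k)y-krx\}+O(1).
\]
Let $t_a<t_b$ be the points with $y=krx/(1+k)+\eta$ and $y=krx/(1+k)-\eta$, respectively. As $q\to0$, uniformly in $|x|\le A$,
\begin{gather*}
qf_1(t_a)\to\infty,\qquad qf_1(t_b)\to0,\qquad F_1(t_a)\to1,\qquad F_0(t_b)\to0,\\
t_a/q\to0,\qquad q\sup_tf_0(t)\le q\exp(w^2/2)/\sigma\to0.
\end{gather*}
The last two limits hold because $\rho<1-\sigma^2k^2<1$.

We claim that for small $q$ and every $\ell\in[q,2q]$, all maximizers of $\ell F(t)-t$ lie in $[t_a,t_b]$. For $t\ge t_b$, unimodality gives $f_1(t)\le f_1(t_b)$, so $\ell f(t)<1$ and the objective is strictly decreasing. On $[0,t_a]$, unimodality and $\ell\pi_1f_1(t_a)>1$ show that $\ell\pi_1F_1(t)-t$ first decreases and then increases. It is zero at $0$ and positive at $t_a$, so its maximum on this interval is attained only at $t_a$. Adding the increasing function $\ell(1-\pi_1)F_0$ preserves this, which proves the claim. For small $q$ we also have $F(t_b)\le1/3$.

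Fix such a $q$ and let $m\to\infty$. By the Glivenko--Cantelli theorem, almost surely every limit point of $\tau_1$ maximizes $qF(t)-t$. Thus eventually $0<R_1<m/2$, and $\ell_m\coloneqq qm/(m-R_1)$ lies in $[q,2q]$. Likewise, at every limit point $(\ell,t)$ of $(\ell_m,\tau_2)$, the point $t$ maximizes the objective with level $\ell$. Hence $t\in[t_a,t_b]$ and $f(t)=1/\ell\le1/q$.

Given $W$ and the $p$-values, the last rejection is null with probability $(1-\pi_1)f_0(\tau_2)/f(\tau_2)$. Its lower limit is therefore at least $(1-\pi_1)q\min_{[t_a,t_b]}f_0$. Put $\gamma=1-\rho k/(1+k)$. For $t\in[t_a,t_b]$ we have $|w-rz_t|\le\gamma|x|+\eta$. By Fatou's lemma and \eqref{eq:density}, for all small $q$,
\[
\frac{\beta_G(q,\rho)}{q}\ge(1-\pi_1)\int_{-A}^A\frac1\sigma\,\phi\Big(\frac{\gamma|x|+\eta}{\sigma}\Big)dx.
\]
The right side tends to $1/\gamma$ as $\eta,\pi_1\to0$ and $A\to\infty$. Finally, $1/\gamma\to2/(2-\rho)$ as $k\to1$. The argument for SL uses $\tau_1$ and $\ell=q$ throughout.
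\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:other}]
In both cases we can write $X_i=r_iW_i+\sigma_i\eps_i$ for $i\in\H_0$, with $r_i\ge0$ and $r_i^2+\sigma_i^2=1$. Here each $W_i$ is standard normal, and the $\eps_i$ are i.i.d.\ $N(0,1)$, independent of the collection of all $W_j$ and all non-null statistics. In (a), take $r_i=|a_i|$ and $W_i=\pm W$. In (b), take $\sigma_i^2=\lambda$.

Let $V=\#\{j\in\H_0:p_j\le q\}$, so that $\E V=m_0q$. Since $\tau_1^{(i)}\le q$, we have $n_i+V\ge m_0$. For any $c\ge b\coloneqq z_{2q}$, disjointness of the $B_i$ gives
\[
\bFDR(\mathcal R_2)\le\P\big(\max_{i\in\H_0}W_i>c\big)+q+\frac1{m_0}\sum_{i\in\H_0}\E\big[n_i1_{B_i}1\{W_i\le c\}\big].
\]
Condition on everything except $\eps_i$. By Lemmas \ref{lem:loo}(a) and \ref{lem:levels}(a), $B_i$ confines $p_i$ to a subset of $[0,2q]$ of length at most $q/n_i$. Bounding \eqref{eq:density} by its supremum over $z_t\ge b$ shows that the $i$th expectation is at most
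\[
\frac q{\sigma_i}\int_{-\infty}^c\phi\Big(\frac{(r_ib-w)_+}{\sigma_i}\Big)dw=q\Big(\frac12+\frac{c-r_ib}{\sigma_i\sqrt{2\pi}}\Big).
\]
For (a), take $c=b\le\sqrt{2L}$, and use $\P(|W|>b)=4q$ and $1-r_i\le\sigma_i$. For (b), take $c=\sqrt{2\log(m/q)}$, and use $m\bPhi(c)\le q/2$.
\end{proof}

\subsection{Technical Lemmas}

The first two lemmas are deterministic. The quantity $n_i$ is the estimate of $m_0$ obtained by setting $p_i=1$, as in the proof of \cite{mx}. Part (a) below is a pointwise form of their reduction to this estimate.

\begin{lemma}\label{lem:loo}
We have $\tau_1^{(i)}\le\tau_1\le\min\{q,\tau_2\}$ and $\tau_2\le2q$. If $R_2>0$ and $p_i=\tau_2$, then
\begin{enumerate}
\item[(a)] $p_i=\tau(q/n_i)$;
\item[(b)] $n_i(1-p_i)\ge(1-q)\,\#\{j:p_j>p_i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a non-decreasing function to an objective cannot decrease its largest maximizer. Hence $\tau_1^{(i)}\le\tau_1$, the function $\tau(s)$ is non-decreasing, and $\tau_1\le\tau_2$. Comparing rank $R_1$ with rank $0$ gives $\tau_1\le q$.

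Put $n=m-R_1$ and $N=m-R_2$, so that $N\le n\le n_i\le m$. If $n=0$, then $\tau_2=\tau_1$ and (b) is trivial. Otherwise, comparing ranks $R_2$ and $R_1$ in the second stage gives $\tau_2\le q+q(n-N)/n\le2q$. Since $q\le1/2$, this implies
\[
n(1-\tau_2)\ge(1-q)N+(1-2q)(n-N)\ge(1-q)N,
\]
which proves (b).

For (a), suppose first that $p_i>\tau_1$. Removing $p_i$ lowers the first-stage objective only on $[p_i,\infty)$, so $\tau_1^{(i)}=\tau_1$ and $n_i=n$. Thus $p_i=\tau_2=\tau(q/n_i)$. Otherwise $p_i=\tau_1=\tau_2$. We have $\tau(q/n_i)\ge\tau_1$ because $n_i\le m$. We also have $\tau(q/n_i)\le\tau_2$, either because $n_i\ge n>0$ or because $n=0$ and $\tau_2=p_{(m)}$.
\end{proof}

With $g\equiv1$, part (a) of the next lemma is the length bound behind Lemma 2 of \cite{sxf}. Part (b) describes how the boundary moves when the gaps between $p$-values shrink.

\begin{lemma}\label{lem:levels}
Fix $s>0$ and $(p_j)_{j\ne i}$. Let $G(t)=N_i(t)-t/s$, $M=\max_{[0,\bar t]}G$, and
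\[
T(u)\coloneqq\max\{t\in[0,\bar t]:G(t)\ge M-u\},\qquad0\le u\le1.
\]
\begin{enumerate}
\item[(a)] Let $S$ be the set of $t\in(0,\bar t]$ such that setting $p_i=t$ gives $\tau(s)=t$. For every Borel $g\ge0$,
\[
\int_Sg(t)\,dt\le s\int_0^1g(T(u))\,du.
\]
\item[(b)] Let $\psi$ be an increasing bijection of $[0,1]$ that is $1$-Lipschitz on $[0,1/2]$. Define $\tilde G$, $\tilde M$ and $\tilde T$ in the same way from $(\psi(p_j))_{j\ne i}$ and a slope $\tilde s\ge s$. Then $\tilde T(u)\ge\psi(T(u))$ for all $u\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maxima exist because $G$ is upper semicontinuous. Right continuity gives $T(u)>0$ for $u>0$.

(a) If $t\in S$, then $t$ is the largest maximizer of $G(x)+1\{x\ge t\}$. So $G(t)\ge G(x)-1$ for $x<t$, and $G(t)>G(x)$ for $x>t$. It follows that $u(t)\coloneqq M-G(t)$ lies in $[0,1]$ and that $T(u(t))=t$. In particular, $u(\cdot)$ is injective on $S$. It is affine with slope $1/s$ on each of the finitely many intervals cut out by the $p_j$. Changing variables on each interval and summing proves (a).

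(b) Let $t=T(u)$, and note that $\psi(t)\le t\le\bar t$. For $0\le x\le t$,
\[
\tilde G(\psi(t))-\tilde G(\psi(x))=N_i(t)-N_i(x)-\frac{\psi(t)-\psi(x)}{\tilde s}\ge G(t)-G(x)\ge-u.
\]
If $\tilde M$ is attained in $[0,\psi(t)]$, this gives $\tilde G(\psi(t))\ge\tilde M-u$. Otherwise $\tilde M$ is attained to the right of $\psi(t)$. In either case $\tilde T(u)\ge\psi(t)$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\mathcal E$ be the set of non-increasing functions $e:\mathbb R\to\mathbb R$ with $rw+\sigma e(w)\ge z_{\bar t}$ for all $w$. Assume \eqref{eq:model}, fix $i\in\H_0$, and condition on $\eps_{-i}$. Let $\nu(w)>0$ be non-increasing and let $h(w,e)\ge0$ be Borel; both may depend on $\eps_{-i}$. With $B=\{p_i=\tau(q/\nu(W))\le\bar t\}$,
\[
\E\big[\nu(W)\,h(W,\eps_i)\,1_B\mid\eps_{-i}\big]\le\frac q\sigma\,\sup_{e\in\mathcal E}\int\phi(\sigma w-re(w))\,h(w,e(w))\,dw.
\]
The same bound holds for $\E[n_i\,h(W,\eps_i)\,1_{B_i}\mid\eps_{-i}]$.
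\end{lemma}

\begin{proof}
Given $\eps_{-i}$, the $p$-values $(p_j)_{j\ne i}$ are functions of $w$. Moving from $w$ to $w'>w$ applies to each of them the map $\psi(t)=\bPhi(z_t+d)$, where $d=r(w'-w)\ge0$. This is an increasing bijection of $[0,1]$, and $\psi'(t)=\phi(z_t+d)/\phi(z_t)\le1$ for $0<t\le1/2$.

Let $T_w(u)$ be the function in Lemma \ref{lem:levels} at factor value $w$ and slope $q/\nu(w)$. It is jointly Borel in $(w,u)$, being determined by finitely many comparisons of Borel functions. The slope is non-decreasing in $w$, so Lemma \ref{lem:levels}(b) gives $T_{w'}(u)\ge\psi(T_w(u))$. For $u>0$, this says that
\[
e_u(w)\coloneqq\frac{z_{T_w(u)}-rw}{\sigma}
\]
is non-increasing in $w$. Since $T_w(u)\le\bar t$, we have $e_u\in\mathcal E$.

Given $W=w$, apply Lemma \ref{lem:levels}(a) with $g(t)=h(w,(z_t-rw)/\sigma)f_0(t\mid w)$. Multiply by $\nu(w)\phi(w)$ and integrate over $w$. By \eqref{eq:density} and Tonelli's theorem, the expectation is at most
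\[
\frac q\sigma\int_0^1\!\int\phi(\sigma w-re_u(w))\,h(w,e_u(w))\,dw\,du,
\]
which proves the first claim.

For the second, $\tau_1^{(i)}\le q\le\bar t$ shows that $\tau_1^{(i)}$ equals $T(0)$ at slope $q/m$. By Lemma \ref{lem:levels}(b), any $j\ne i$ with $p_j\le\tau_1^{(i)}$ at $w$ still satisfies this inequality at $w'>w$. So $n_i$ is non-increasing in $w$, and we may take $\nu=n_i$. Lemma \ref{lem:loo}(a) then gives $B_i\subseteq B$.
\end{proof}

\begin{lemma}\label{lem:integrals}
Let $e:\mathbb R\to\mathbb R$ be non-increasing, and let $v(w)=\sigma w-re(w)$.
\begin{enumerate}
\item[(a)] For every Borel $g\ge0$, $\displaystyle\int g(v(w))\,dw\le\frac1\sigma\int g(v)\,dv$.
\item[(b)] $\displaystyle\int\phi(v(w))\,\frac{\Phi(rw+\sigma e(w))}{\Phi(e(w))}\,dw\le\frac1\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $w'>w$ we have $v(w')-v(w)\ge\sigma(w'-w)$. The preimage of an interval of length $\ell$ therefore has length at most $\ell/\sigma$. So the image of Lebesgue measure under $v$ is at most $1/\sigma$ times Lebesgue measure.

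(b) For a constant $\theta\in\mathbb R$, define
\[
k(w\mid\theta)\coloneqq\sigma\,\phi(\sigma w-r\theta)\,\frac{\Phi(rw+\sigma\theta)}{\Phi(\theta)}.
\]
Substituting $v=\sigma w-r\theta$ gives $\int k(w\mid\theta)\,dw=\E\,\Phi((\theta+rZ)/\sigma)/\Phi(\theta)=1$, so this is a density in $w$. With $z=rw+\sigma\theta$,
\[
\partial_w\partial_\theta\log k(w\mid\theta)=r\sigma\{1+(\log\Phi)''(z)\}=r\sigma\,\textnormal{Var}(Z\mid Z\le z)\ge0.
\]
The family has monotone likelihood ratio, so its cdf $\Psi(w\mid\theta)$ is non-increasing in $\theta$. Hence $Q(w)\coloneqq\Psi(w\mid e(w))\in[0,1]$ satisfies
\[
Q(w')-Q(w)\ge\Psi(w'\mid e(w))-\Psi(w\mid e(w))\ge0,\qquad w'>w.
\]
Thus $Q$ is non-decreasing, and $Q'(w)\ge k(w\mid e(w))$ almost everywhere. It follows that $\int k(w\mid e(w))\,dw\le\int Q'\le1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that the null statistics follow \eqref{eq:model} and that every non-null statistic equals $z(W)$, for a Borel function $z:\mathbb R\to\mathbb R$. Let $q\le1/4$, $\sigma>qL$ and $c\coloneqq\sqrt{2\log\{\sigma/(qL)\}}$. Then
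\[
\sup_{m_0,m_1}\bFDR(\mathcal R_2)\ge\Big(1-\frac1L\Big)\frac q\sigma\int_{-c}^c\phi\Big(\frac{w-rz(w)}\sigma\Big)1\{z(w)>z_q\}\,dw.
\]
\end{lemma}

\begin{proof}
Take $m_1=m_0^2\to\infty$, and condition on $W=w$ with $|w|\le c$ and $t\coloneqq\bPhi(z(w))<q$. Once $qm_1/m>t$, the first-stage objective is larger at $t$ than at every smaller point. Then $\tau_1\ge t$ and $m-R_1\le m_0$.

Suppose that some null $p$-value lies in $(t,t+q/m_0]$. Either $R_1=m$ or the second-stage slope is at least $q/m_0$. In both cases $\tau_2>t$, so the last rejection is null. The conditional probability that such a null exists tends to $1-\exp(-y)$, where $y=qf_0(t\mid w)\le q\exp(c^2/2)/\sigma=1/L$. Since $1-\exp(-y)\ge(1-1/L)y$, the result follows from Fatou's lemma and \eqref{eq:density}.
\end{proof}

\end{document}
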